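# Which Rank Does Thermodynamic Integration Select in Poisson PARAFAC?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic thermodynamic integration (STI) chooses the rank of a PARAFAC model by maximizing a trapezoidal approximation of the log-marginal likelihood. The chosen rank has been reported to grow quickly with the rate $\lambda$ of the exponential prior. We determine this rank asymptotically, for power-law temperature ladders and exactly computed expectations. We assume bounded candidate ranks, well-conditioned true factors on the scale of the prior, proportionally growing dimensions, and a mean count per slice that diverges subexponentially. The exact marginal likelihood then selects the true rank $R_0$. A fixed, sufficiently long ladder instead selects $\lambda^3\bar x$ to within four, where $\bar x$ is the mean entry, whenever this value lies between $R_0$ and the largest candidate. Even with the correct prior, the rank is overestimated by one, two or three until the number of temperatures crosses an explicit sharp threshold, which diverges with the size. Discarding the two end temperatures restores consistency with a bounded number of temperatures.

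**Index Terms**—PARAFAC, rank selection, thermodynamic integration, free energy, singular models.

## I. INTRODUCTION

A PARAFAC model of rank $R$ describes a tensor $\mathbf X\equiv\{x_{ijk}\}$ of size $I\times J\times K$ through three factor matrices $\theta=(\mathbf A,\mathbf B,\mathbf C)$, combined as follows:

$$[\![\theta]\!]_{ijk}\triangleq\sum_{r=1}^R a_{ir}b_{jr}c_{kr}.\tag{1}$$

Nguyen, Şimşekli, Richard and Cemgil [1] proposed choosing $R$ by STI [2], with five or ten temperature steps. On a large count tensor they obtained the ranks 1, 9 and 33 for the prior rates $\lambda=0.01$, $1.8$ and $3$. They attributed this variation to the prior sensitivity of the marginal likelihood. However, STI maximizes a quadrature formula, which may have its own preference among ranks.

The discretization error of thermodynamic integration has received much attention (see [3]–[5]). It is known to concentrate near the prior, and these works design ladders and corrections to reduce it. They treat one fixed model at a time, as does the bias bound of [1], and they do not identify the selected order.

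The exact marginal likelihood is studied in singular learning theory [6]. The closest results are upper bounds on the leading coefficient of the free energy, for Gaussian PARAFAC [7] and for non-negative matrix factorization [8]. They keep the dimensions fixed, and they lack the matching lower bound for an overspecified rank on which a proof of consistency depends.

In this study, we ask which rank the quadrature itself selects. We first compute the free energy of Poisson PARAFAC for a single growing, possibly sparse, tensor, with matching bounds at every temperature. We then show that on a coarse ladder the choice among sufficiently large ranks depends on the data only through their mean. Moment matching has been proposed deliberately as a rank estimator [9], whereas here it is an unintended effect of the first quadrature node. Finally, we locate the threshold at which this effect disappears and give a simple remedy. All results hold under the assumptions of Sec. II.

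## II. PRELIMINARIES

### A. Probabilistic formulation

We consider the model used in the experiments of [1]. The factor entries are independent exponential variables of rate $\lambda$, and the observations are Poisson with the mean (1). After multiplying the factors by $\lambda$, the model reads

$$a_{ir},b_{jr},c_{kr}\sim\mathcal E(1),\qquad x_{ijk}\mid\theta\sim\mathcal{PO}\big(\lambda^{-3}[\![\theta]\!]_{ijk}\big).\tag{2}$$

We denote this prior by $\Pi_R$. We label the modes so that $K$ is the smallest dimension, and we set

$$n=I+J+K,\qquad S=\sum_{ijk}x_{ijk},\qquad \bar x=\frac S{IJK},\qquad \nu=\frac{IJK}{\lambda^3n}.$$

The $n$ rows of the three factors are denoted by $\theta_e$, $e=1,\dots,n$.

The candidate ranks are $1,\dots,R_{\max}$. We fix $R_0\le R_{\max}$ and $\kappa\in(0,1)$, and let $n\to\infty$. The rate $\lambda$ may depend on $n$. The tensor $\mathbf X$ is drawn from the likelihood in (2) at a parameter $\theta^*$ with $R_0$ columns. We assume the following.

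- **A1.** $\nu\to\infty$ and $\log\nu=o(n)$.
- **A2.** The entries of $\theta^*$ are positive, and $\sum_{e,r}\big((\theta^*_{er})^2+|\log\theta^*_{er}|\big)\le n/\kappa$.
- **A3.** Each true factor contains at least $\kappa n$ disjoint *good blocks*. A good block is a set of $R_0$ rows forming a matrix with smallest singular value at least $\kappa$.

A3 implies $K\ge\kappa n$. If $K/n$ is bounded below, then by the law of large numbers a draw $\theta^*\sim\Pi_{R_0}$ satisfies A2 and A3, for small $\kappa$, with probability tending to one (w.h.p.).

The mean count per slice is of order $\nu$. It may diverge arbitrarily slowly, so very sparse tensors are covered. Analyzing the same data with a fixed multiple of $\lambda$ only changes $\kappa$.

The positive constants $c$, $C$, $T_0$, and those in $\mathcal O(\cdot)$, depend only on $\kappa$, $R_{\max}$ and the exponent $\gamma$ below. The values of $c$ and $C$ may change from line to line.

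### B. Thermodynamic integration

Let $\langle\cdot\rangle_{t,R}$ denote the expectation under the distribution proportional to $p(\mathbf X|\theta)^t\,\Pi_R(d\theta)$. The log-marginal likelihood is $\int_0^1\langle\log p(\mathbf X|\theta)\rangle_{t,R}\,dt$.

We use the ladder $t_i=(i/T)^\gamma$ with a fixed $\gamma\ge1$. This includes uniform spacing and the common choice $\gamma=5$ [3]. With $\Delta_i=t_{i+1}-t_i$ and $\Delta_{-1}=\Delta_T=0$, the trapezoidal score is

$$\hat{\mathcal L}_T(R)=\sum_{i=0}^T\omega_i\langle\log p(\mathbf X|\theta)\rangle_{t_i,R},\qquad \omega_i=\frac{\Delta_{i-1}+\Delta_i}2.\tag{3}$$

Let $\hat R_T$ be any maximizer of (3). STI estimates the expectations by stochastic gradient Langevin dynamics. We take them to be exact, so the effects described below persist with a perfect sampler.

## III. THE RANK SELECTED BY STI

We begin with the quantity that (3) approximates. We define the energy and the free energy as follows:

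$$H(\theta)=\log\frac{p(\mathbf X|\theta^*)}{p(\mathbf X|\theta)},\qquad F_R(t)=-\log\int e^{-tH}\,d\Pi_R .$$

Thus $\log p(\mathbf X|R)=\log p(\mathbf X|\theta^*)-F_R(1)$.

**Theorem 1.** *Assume A1–A3, and let $\Lambda_R=\frac12\big(R_0n+(R-R_0)K\big)$. The following hold w.h.p.*

*(a) For $R_0\le R\le R_{\max}$, we have $\inf_\theta H\ge-Cn\log\nu$ and, uniformly in $t\in[0,1]$,*

$$F_R(t)=\Lambda_R\log(1+t\nu)+\mathcal O(n).\tag{4}$$

*(b) For $R<R_0$, we have $\inf_\theta H\ge c\nu n$.*

*In particular, $R_0$ is the unique maximizer of the marginal likelihood among the candidates.*

All proofs are given in the supplementary document below. Each redundant component costs about $\frac K2\log\nu$, and multiplying $\lambda$ by a constant does not change the rank selected in the limit.

The score (3) behaves differently because of its node at $t=0$. Let $W_1,W_2,\dots$ be independent, each a product of three independent $\mathcal E(1)$ variables, and define

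$$h(R)=\mathbb E\log(W_1+\dots+W_R),\qquad \tau_R=\frac1{h(R+1)-h(R)}.$$

Every cell intensity has the same prior law. Hence

$$\langle\log p(\mathbf X|\theta)\rangle_{0,R}=S\,h(R)-\nu nR+\text{terms free of }R.\tag{5}$$

This node prefers $R+1$ to $R$ exactly when $\lambda^3\bar x>\tau_R$.

**Lemma 1.** *The numbers $\tau_R$ are positive and strictly increasing. They satisfy $R-3<\tau_R<R$, and $\tau_R-R\to-3$.*

For $\mu>0$, the smallest $R$ with $\tau_R\ge\mu$ therefore lies strictly between $\mu$ and $\mu+4$. Let $\rho(\mu)$ be this integer, clipped to the interval $[R_0,R_{\max}]$.

**Theorem 2.** *Assume A1–A3, fix $\epsilon\in(0,1)$, and let*

$$\mu_T=\frac{\bar x}{\lambda^{-3}+T^\gamma\log\nu/(IJ)}.\tag{6}$$

*There is a constant $T_0$ such that w.h.p., for all $T\ge T_0$,*

$$\rho\big((1-\epsilon)\mu_T\big)\le\hat R_T\le\rho\big((1+\epsilon)\mu_T\big).\tag{7}$$

*When $\lambda^3\bar x\ge R_0-1$, the conclusion extends to all $T\ge1$.*

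The two sides of (7) agree unless $\mu_T$ is close to some $\tau_R$. The second term in the denominator of (6) is the Bayesian penalty of Theorem 1, and it is negligible when $T^\gamma\ll\nu/\log\nu$. In that regime STI follows the *cube law* $\hat R_T\approx\rho(\lambda^3\bar x)$. Above $R_0$, doubling $\lambda$ multiplies the selected rank by about eight, up to a bounded offset and the cap $R_{\max}$.

Knowing the correct prior does not remove the error.

**Corollary 1.** *Let $\theta^*\sim\Pi_{R_0}$ with $R_0<R_{\max}$. Assume A1 and that $K/n$ is bounded below. Define*

$$T_c=\left[\Big(\frac{R_0}{\tau_{R_0}}-1\Big)\frac{IJ}{\lambda^3\log\nu}\right]^{1/\gamma}.\tag{8}$$

*For each $\epsilon\in(0,1)$, w.h.p.,*

$$\begin{aligned}
&\hat R_T\in\{R_0+1,R_0+2,R_0+3\}&&\text{for all }T\le(1-\epsilon)T_c,\\
&\hat R_T=R_0&&\text{for all }T\ge(1+\epsilon)T_c.
\end{aligned}$$

For fixed $\lambda$, a uniform ladder thus needs a number of temperatures of order $n^2/\log n$. The quintic ladder needs order $(n^2/\log n)^{1/5}$. By the limit in Lemma 1, the excess is exactly three when $R_0$ is a sufficiently large constant, $R_{\max}\ge R_0+3$ and $T=o(T_c)$.

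## IV. RESTORING CONSISTENCY WITH INTERIOR TEMPERATURES

Since the failure comes from an end node, we remove both end nodes and keep the other terms unchanged:

$$\tilde{\mathcal L}_T(R)=\sum_{i=1}^{T-1}\omega_i\langle\log p(\mathbf X|\theta)\rangle_{t_i,R}.\tag{9}$$

**Theorem 3.** *Assume A1–A3. W.h.p., for all $T\ge2$ and $R_0\le R\le R_{\max}$,*

$$\tilde{\mathcal L}_T(R)-\tilde{\mathcal L}_T(R_0)=-\frac{(R-R_0)K}2\log\min(T^\gamma,\nu)+\mathcal O(n).\tag{10}$$

*Moreover, there is a constant $T_0$ such that w.h.p., for all $T\ge T_0$, the true rank is the unique maximizer of (9) among the candidates.*

The diverging requirement (8) is thereby replaced by a constant, without additional sampling. We do not obtain a practical value for $T_0$, but any sequence $T\to\infty$ suffices. For bounded $T$, the score (9) is only a selection criterion, since (10) is much smaller than the log Bayes factor.

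The closest antecedent is Watanabe's widely applicable Bayesian information criterion [10]. It scores a model at one interior temperature, and its theory assumes a fixed number of parameters.

## V. COMPARISON WITH THE REPORTED EXPERIMENTS

We have run no new experiments. The following comparisons are indicative only, since our results are asymptotic and the main text of [1] does not specify its ladder.

### A. Synthetic data

The successful experiments of [1] use a $10\times15\times20$ tensor with $\lambda=3$ and $T=10$. There $\nu\approx2.5$, and the factor $IJ/(\lambda^3\log\nu)$ in (8) is about 12. These experiments are therefore not in the regime $T\ll T_c$. For a $1000\times1000\times1000$ tensor with the same prior, the factor is about 3900.

### B. Real data

The ranks 1, 9 and 33 reported for the Facebook tensor all satisfy $\lambda^3\bar x<\hat R<\lambda^3\bar x+4$ for any single value $\bar x\in[1.08,1.22]$. Such a value is plausible for the mean of the non-zero entries, but not for the mean of all entries. The treatment of zeros is not described in [1], and this dataset need not satisfy our assumptions. We record the agreement without claiming to have established its cause.

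## VI. CONCLUSION

Under A1–A3, the marginal likelihood of Poisson PARAFAC identifies the true rank, while its trapezoidal approximation on a coarse power-law ladder follows a cube law in the prior rate. For data drawn from the prior, we found the sharp number of temperatures at which the two agree. We also showed that boundedly many interior temperatures suffice for consistent selection. Sampling error, growing ranks and other quadrature rules are not covered.

---

# SUPPLEMENTARY DOCUMENT

Throughout, $n$ is large. We write $m=\lambda^{-3}[\![\theta]\!]$ and $m^*=\lambda^{-3}[\![\theta^*]\!]$. By A2 and A3, every true column has $\ell_1$ norm between $\kappa^2n$ and $Cn$, and $IJK\asymp n^3$. Hence $\sum m^*_{ijk}\asymp\nu n$, and $S/\sum m^*_{ijk}\to1$ in probability. All probability bounds are uniform over $\theta^*$ satisfying A2 and A3.

## S1. Proof of Lemma 1

Let $E_1,E_2,E_2',E_3,E_3'$ be independent $\mathcal E(1)$ variables. For $z>0$, put

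$$V=E_2E_3,\qquad q=\frac1{1+zV},\qquad \phi(z)=\mathbb Ee^{-zW_1}=\mathbb Eq,\qquad \psi(z)=\frac{1-\phi(z)}z=\mathbb E[Vq].$$

Frullani's identity $\log(y'/y)=\int_0^\infty(e^{-zy}-e^{-zy'})\,dz/z$ and Tonelli's theorem give

$$1/\tau_R=\int_0^\infty\phi^R\psi\,dz.$$

This quantity is positive and strictly decreasing in $R$. We claim that

$$\phi^4\psi\le\psi^2<-\phi'<\phi\psi.\tag{11}$$

Since $-\phi'=\mathbb E[Vq^2]$, we have $-z\phi'=\mathbb E[q(1-q)]<\phi(1-\phi)$ by strict concavity. This is the last inequality. The middle one is the Cauchy–Schwarz inequality, because $\mathbb EV=1$ and $q$ is not constant.

For the first inequality, a size-biased $\mathcal E(1)$ variable is a sum of two independent copies. Therefore

$$\psi(z)=\mathbb E\big[Ve^{-zE_1V}\big]=\mathbb E\exp\big(-zE_1(E_2+E_2')(E_3+E_3')\big).$$

The product expands into four terms, each distributed as $W_1$. For bounded, non-negative, non-increasing functions of independent variables, the expectation of the product is at least the product of the expectations [11]. Hence $\psi\ge\phi^4$.

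By (11), $1/\tau_R>\int\phi^{R-1}(-\phi')\,dz=1/R$. For $R\ge4$, also $1/\tau_R<\int\phi^{R-4}(-\phi')\,dz=1/(R-3)$. For $R\le3$ the bound $\tau_R>R-3$ is trivial.

Finally, substitute $u=\phi(z)$. Then $1/\tau_R=\int_0^1u^Rg(u)\,du$, where $g=\psi/(-\phi')\le u^{-4}$. From $\mathbb EW_1=1$ and $\mathbb EW_1^2=8$, we get $\psi=1-4z+o(z)$ and $-\phi'=1-8z+o(z)$. Thus $g(u)=1+4(1-u)+o(1-u)$ as $u\to1$. It follows that $1/\tau_R=1/R+(3+o(1))/R^2$, which gives the limit. ∎

## S2. The prior mass near the truth

A *box* is a product of three index subsets, so there are at most $2^n$ boxes. We use the cut distance [12]:

$$D(\theta)=\frac1{IJK}\max_{\text{box}}\Big|\sum_{\text{box}}\big([\![\theta]\!]-[\![\theta^*]\!]\big)\Big|.$$

**Lemma 2.** *For every $\theta$ there are numbers $u_e\ge0$, one for each of the $n$ rows, such that $\sum_eu_e\le(R+R_0)n$ and*

$$\big|[\![\theta]\!]_{ijk}-[\![\theta^*]\!]_{ijk}\big|\le8D(\theta)\,u_iu_ju_k.$$

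*Proof.* The difference lies in a tensor product of three subspaces of dimension at most $R+R_0$. Equip each with the norm given by the mean absolute value of the coordinates. By Auerbach's lemma, each has a basis of unit vectors whose coordinate functionals have norm one. By the Hahn–Banach theorem, each such functional is an average against a vector with entries in $[-1,1]$.

A coefficient of the difference in the product basis is thus its average against a product of three such vectors. Split each vector into positive and negative parts. A multilinear form on a product of unit cubes attains its extrema at vertices, so each of the eight terms is at most $D(\theta)$ in absolute value. It remains to let $u$, in each mode, be the sum of the absolute values of the basis vectors. ∎

**Lemma 3.** *(a) If $R<R_0$, then $D(\theta)\ge c$ for all $\theta$.*

*(b) If $R\ge R_0$ and $0<\delta\le1$, then $\Pi_R(D\le\delta)\le e^{Cn}\delta^{2\Lambda_R-3R^2}$.*

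*Proof.* (a) In each mode, some good block $G$ has all its $u_e\le(R+R_0)/\kappa$. Since $R<R_0$, there is a unit row vector $y$ with $y\mathbf A_G=0$. Restrict both tensors to the three blocks and contract the first mode with $y$. The model tensor gives zero. The true tensor gives $\mathbf B_G^*\operatorname{diag}(y\mathbf A_G^*)\mathbf C_G^{*\top}$, whose Frobenius norm is at least $\kappa^3$. By Lemma 2, $\kappa^3\le CD(\theta)$.

(b) *Step 1: reduction to bounded rows.* Suppose $D(\theta)\le\delta$, and define the positive integers

$$w_e=\big\lceil u_e+\|\theta_e\|_1+\|\theta_e^*\|_1\big\rceil.$$

The prior density at $\theta$ is at most $\exp(Cn-\sum_ew_e)$. Divide row $e$ of both $\theta$ and $\theta^*$ by $w_e$, and call the rescaled truth $\theta^\circ$. The rescaled $\theta$ belongs to

$$\mathcal V_w=\Big\{\theta\ge0:\ \max_e\|\theta_e\|_1\le1,\ \ \max_{ijk}\big|[\![\theta]\!]-[\![\theta^\circ]\!]\big|\le8\delta\Big\}.$$

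Summing over all vectors $w$ of positive integers gives

$$\Pi_R(D\le\delta)\le e^{Cn}\sum_w\operatorname{vol}(\mathcal V_w)\prod_ew_e^Re^{-w_e}.\tag{12}$$

Fix $w$, and put $\bar w=\sum_ew_e/n$ and $\sigma=\kappa^2/\bar w$. In each mode, some good block $G$ has total weight at most $\bar w/\kappa$. The corresponding matrices $\mathbf A^\circ_G,\mathbf B^\circ_G,\mathbf C^\circ_G$ have smallest singular value at least $\sigma$.

*Step 2: the volume available to one row.* For almost every $\theta\in\mathcal V_w$, the factors have rank $R$. Following the maximal-volume principle [13], choose in each factor $R$ *pivot* rows with the largest absolute determinant. Call these matrices $\mathbf A_P,\mathbf B_P,\mathbf C_P$. There are at most $n^{3R}$ choices of indices, and we fix one that occurs.

By Cramer's rule, every row satisfies $a_i=\xi_i\mathbf A_P$ with $\xi_i\in[-1,1]^R$. Slice $i$ of $[\![\theta]\!]$ is the same combination of the pivot slices. Consequently, for all $j,k$,

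$$\Big|\sum_{r\le R_0}(a_i^\circ-\xi_i\mathbf A^\circ_P)_r\,b^\circ_{jr}c^\circ_{kr}\Big|\le8(R+1)\delta.$$

Restricting $j,k$ to the good blocks yields

$$\|a_i^\circ-\xi_i\mathbf A_P^\circ\|_2\le\eta\triangleq8R(R+1)\delta/\sigma^2.\tag{13}$$

We claim that the vectors $\xi_i\in[-1,1]^R$ satisfying (13) form a set of volume at most $C(\eta/\sigma)^{R_0}$. This is trivial if $\sqrt{R_0}\,\eta>\sigma/2$.

Otherwise, stack (13) over $i\in G$. This gives $\|\mathbf A_G^\circ-\Xi\mathbf A_P^\circ\|\le\sigma/2$ in operator norm, for a matrix $\Xi$ with $\|\Xi\|\le R$. Hence $\mathbf A_P^\circ$, which depends only on $w$ and the pivot indices, has smallest singular value at least $\sigma/(2R)$. Then (13) confines an $R_0$-dimensional projection of $\xi_i$ to a ball of radius $2R\eta/\sigma$, which proves the claim.

Given the pivot rows, each other row of $\mathbf A$ therefore lies in a fixed set of volume at most $C(\delta/\sigma^3)^{R_0}|\det\mathbf A_P|$. The analogous statement holds for $\mathbf B$ and $\mathbf C$.

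*Step 3: the three determinants.* Let $z$ be the vector of column sums of $\mathbf C_P$. Summing the pivot subtensor of $[\![\theta]\!]$ along its third mode gives $\mathbf A_P\operatorname{diag}(z)\mathbf B_P^\top$. This matrix is within $C\delta$ of a bounded matrix of rank at most $R_0$. Its absolute determinant is thus at most $C\delta^{R-R_0}$.

Since $\mathbf C_P$ is non-negative, Hadamard's inequality gives $|\det\mathbf C_P|\le\prod_rz_r$. Hence

$$|\det\mathbf A_P\det\mathbf B_P\det\mathbf C_P|\le C\delta^{R-R_0}.\tag{14}$$

*Step 4: summation.* Each determinant is at most one in absolute value, and each factor has at least $K-R$ non-pivot rows. The pivot entries range over $[0,1]$. Fubini's theorem and (14) give

$$\begin{aligned}
\operatorname{vol}(\mathcal V_w)&\le n^{3R}e^{Cn}(\delta/\sigma^3)^{R_0(n-3R)}\delta^{(R-R_0)(K-R)}\\
&\le e^{Cn}\,\bar w^{3R_0n}\,\delta^{2\Lambda_R-3R^2}.
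\end{aligned}$$

We have $\bar w^{3R_0n}\le e^{Cn}\prod_ee^{w_e/2}$. The remaining sum in (12) is then $\big(\sum_{l\ge1}l^Re^{-l/2}\big)^n\le e^{Cn}$. ∎

## S3. Proof of Theorem 1

Let $\mathcal D$ be the set of numbers $1,\frac12,\frac14,\dots$ that are at least $\nu^{-1/2}$, and let $\delta_0$ be the smallest. By A1, $|\mathcal D|=o(n)$ and $\delta_0^{-3R^2}\le e^n$.

*Upper bound in (4).* We shrink the shortest factor of each redundant component, the mechanism behind the bounds for matrices (see [8]). For $\delta\in\mathcal D$, let $\mathcal B_\delta$ be defined by

$$\begin{aligned}
&\theta^*_{er}\le\theta_{er}\le(1+\delta)\theta^*_{er}&&(r\le R_0),\\
&a_{ir}\le a^*_{i1},\quad b_{jr}\le b^*_{j1},\quad c_{kr}\le\delta c^*_{k1}&&(r>R_0).
\end{aligned}$$

By A2, $\Pi_R(\mathcal B_\delta)\ge e^{-Cn}\delta^{2\Lambda_R}$. On this set, $1\le m/m^*\le1+C\delta$ entrywise. If $Q$ is the prior conditioned on $\mathcal B_\delta$, then

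$$\mathbb E_QH=\sum_{ijk}m^*\,\mathbb E_Q\Big[\frac m{m^*}-1-\log\frac m{m^*}\Big]-\sum_{ijk}(x-m^*)\,\mathbb E_Q\log\frac m{m^*}.$$

The first sum is at most $C\delta^2\nu n$. The second is centered, with variance at most $C\delta^2\nu n$. By Chebyshev's inequality, it exceeds $\delta^2\nu n$ in absolute value with probability at most $C/(\delta^2\nu n)$. These probabilities sum to $\mathcal O(1/n)$ over $\mathcal D$.

Jensen's inequality now gives, w.h.p., for all $\delta\in\mathcal D$ and $t\in[0,1]$,

$$F_R(t)\le2\Lambda_R\log(1/\delta)+Cn+Ct\delta^2\nu n.$$

Choosing $\delta^2\asymp1/(1+t\nu)$ proves the upper bound.

*Lower bound in (4).* We use tests and shells, as in [14]. A Poisson variable of mean $v$ deviates from $v$ by at least $y$ with probability at most $2\exp(-y^2/(2(v+y)))$.

Let $\mathcal G$ be the event that $|\sum_{\text{box}}(x-m^*)|\le C_1n\sqrt\nu$ for every box. For a large constant $C_1\ge1$, each box fails with probability at most $2e^{-n}$. Hence $\mathcal G$ holds w.h.p.

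Partition the parameter space into the shells $\Theta_\delta=\{\delta/2<D\le\delta\}$, $\delta\in\mathcal D$. We omit the upper constraint for $\delta=1$ and the lower constraint for $\delta=\delta_0$. Writing $P_\theta$ for the law of the data under $\theta$, we claim that

$$P_\theta(\mathcal G)\le\exp(Cn-c\delta^2\nu n)\qquad(\theta\in\Theta_\delta).\tag{15}$$

This is trivial when $\delta\sqrt\nu<4C_1$, which covers $\delta_0$. Otherwise, some box has a gap $g=|\sum_{\text{box}}(m-m^*)|>\delta\nu n/2$. On $\mathcal G$, its count is at least $g/2$ away from its $P_\theta$-mean, and that mean is at most $C\nu n+g$. The tail bound gives $2\exp(-cg^2/(\nu n+g))$, which implies (15).

Under the true law, $\mathbb E[\mathbf 1_{\mathcal G}e^{-H(\theta)}]=P_\theta(\mathcal G)$. Apply Markov's inequality to each shell, with failure probability $e^{-n}$. W.h.p., for all $\delta\in\mathcal D$, the bound

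$$\int_{\Theta_\delta}e^{-tH}d\Pi_R\le\Pi_R(\Theta_\delta)\exp(Cn-ct\delta^2\nu n)\tag{16}$$

holds at $t=1$. Jensen's inequality for the concave map $y\mapsto y^t$, under the prior conditioned on the shell, extends it to every $t\in[0,1]$.

By Lemma 3(b), $\Pi_R(\Theta_\delta)\le e^{Cn}\delta^{2\Lambda_R}$, the case $\delta=1$ being trivial. Put $y=\delta^2(1+t\nu)$. The right-hand side of (16) is at most

$$e^{Cn}(1+t\nu)^{-\Lambda_R}\,y^{\Lambda_R}e^{-cn(y-1)}.$$

Since $\Lambda_R\le Cn$, the product of the last two factors is at most $e^{Cn}$. Summing over $\mathcal D$ completes the proof of (4).

For $R<R_0$, Lemma 3(a) shows that only shells with $\delta\ge c$ are non-empty. Then (16) gives $F_R(1)\ge c\nu n$.

*Bounds on $\inf H$.* Take any $\theta$ with $H(\theta)<\infty$. Rescaling its total intensity to $S$ does not increase $H$. Next, balance each component so that its three columns have equal $\ell_1$ norm, setting null components to zero. These norms are at most $(\lambda^3S)^{1/3}\le Cn$.

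Now increase each entry by an arbitrary amount in $[0,1/\nu]$. No intensity decreases, and the total intensity grows by at most $C\lambda^{-3}n^3/\nu\le Cn$. Thus $H$ grows by at most $Cn$ on a cube of prior mass at least $e^{-Cn}\nu^{-Rn}$. Therefore

$$\inf_\theta H\ge F_R(1)-Cn\log\nu.$$

The lower bounds on $F_R(1)$ give both assertions about $\inf H$. The last assertion of the theorem follows from $\Lambda_{R+1}-\Lambda_R=K/2$ and $\nu\to\infty$. ∎

## S4. The quadrature

We work on the event of Theorem 1, which does not depend on $T$. Let $U_R(t)=\langle H\rangle_{t,R}$. The energy is bounded below and integrable under the prior. Hence $F_R$ is concave on $[0,1]$, and $U_R=F_R'$ is continuous and non-increasing.

For $R\ge R_0$, comparing $U_R(t)$ with the slopes of $F_R$ on $[t/2,t]$ and on $[t,1]$ gives, by (4),

$$U_R(t)\le\frac{Cn}t\quad(t>0),\qquad U_R(t)\ge-\frac{Cn}{1-t}\quad(t<1).\tag{17}$$

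**Lemma 4.** *For $R\ge R_0$, uniformly in $T\ge1$,*

$$\sum_{i=1}^{T-1}\omega_iU_R(t_i)=\Lambda_R\log\frac{1+\nu}{1+t_1\nu}+\mathcal O(n).$$

*Proof.* The case $T=1$ is trivial. Let $T\ge2$ and write $U_i=U_R(t_i)$. Since $t_1\le1/2$ and $t_{T-1}\ge2^{-\gamma}$, (17) shows that $\Delta_0U_1$ and $\Delta_{T-1}U_{T-1}$ are $\mathcal O(n)$. Apart from half of each of these terms, the sum is the trapezoidal rule on $[t_1,t_{T-1}]$.

By monotonicity, twice the absolute error of this rule is at most

$$\sum_{i=1}^{T-2}\Delta_i(U_i-U_{i+1})=\Delta_0U_1+\sum_{i=1}^{T-2}(\Delta_i-\Delta_{i-1})U_i-\Delta_{T-2}U_{T-1}.$$

The ladder satisfies $0\le\Delta_i-\Delta_{i-1}\le Ct_i/i^2$ and $\Delta_{T-2}\le1-t_{T-1}$. By (17), the right-hand side is at most $Cn(1+\sum_ii^{-2})$. The sum in the lemma therefore equals $F_R(t_{T-1})-F_R(t_1)+\mathcal O(n)$, and (4) concludes. ∎

**Proof of Theorem 2.** By Theorem 1(a) and (17), $|U_R(1)|\le Cn\log\nu$ for $R\ge R_0$. We also have $\omega_T\le\gamma/T$ and $\log\nu=\log(t_1\nu)+\gamma\log T$. Hence $\omega_T|U_R(1)|\le Cn\log(2+t_1\nu)$. With Lemma 4, this gives

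$$\hat{\mathcal L}_T(R)=\log p(\mathbf X|\theta^*)-\frac{t_1}2U_R(0)-\Lambda_R\log\nu+\mathcal O\big(n\log(2+t_1\nu)\big).\tag{18}$$

By (5), for $R_0\le R<R_{\max}$,

$$2\big(\hat{\mathcal L}_T(R+1)-\hat{\mathcal L}_T(R)\big)=\frac{t_1S}{\tau_R}-(t_1\nu n+K\log\nu)+\mathcal O\big(n\log(2+t_1\nu)\big).$$

By (6), $t_1\nu n+K\log\nu=t_1S/\mu_T$. The error is negligible against this term, uniformly in $T$, because $\sup_{y\ge0}\log(2+y)/(y+\kappa\log\nu)\to0$. The increment therefore has the sign of $1/\tau_R-(1+o(1))/\mu_T$. It is positive if $\tau_R<(1-\epsilon)\mu_T$ and negative if $\tau_R\ge(1+\epsilon)\mu_T$. Since $\tau_R$ increases, every maximizer over $[R_0,R_{\max}]$ satisfies (7).

It remains to exclude $R<R_0$. The weights $\omega_1,\dots,\omega_T$ sum to at least $1/2$. By Theorem 1(b) and (18),

$$\hat{\mathcal L}_T(R_0)-\hat{\mathcal L}_T(R)\ge c\nu n-Cn\log\nu+\frac{t_1}2\big(U_R(0)-U_{R_0}(0)\big).$$

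By (5),

$$U_R(0)-U_{R_0}(0)=\nu n\sum_{r=R}^{R_0-1}\Big(\frac{\lambda^3\bar x}{\tau_r}-1\Big).$$

This is always at least $-R_0\nu n$, so the score difference is positive once $t_1=T^{-\gamma}$ is below a suitable constant. If $\lambda^3\bar x\ge R_0-1$, every summand is non-negative by Lemma 1, and no condition on $T$ is needed. ∎

**Proof of Corollary 1.** Condition on $\theta^*$, which satisfies A2 and A3 w.h.p. By the law of large numbers, $\lambda^3\bar x\to R_0$ in probability. Theorem 2 therefore applies to all $T\ge1$, with

$$\mu_T=\frac{R_0+o(1)}{1+(R_0/\tau_{R_0}-1)(T/T_c)^\gamma}.$$

Lemma 1 gives $\tau_{R_0}<R_0<\tau_{R_0+3}$. For $T\le(1-\epsilon)T_c$, the value $\mu_T$ thus stays in a compact subinterval of $(\tau_{R_0},\tau_{R_0+3})$. For $T\ge(1+\epsilon)T_c$, it stays below $\tau_{R_0}$ by a fixed margin. Applying (7) with a sufficiently small tolerance proves both claims. ∎

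**Proof of Theorem 3.** The ratio $(1+\nu)/(1+t_1\nu)$ is within a factor of two of $\min(T^\gamma,\nu)$, so Lemma 4 gives (10). Since $K\ge\kappa n$, the right-hand side of (10) is negative for every $R>R_0$ once $T$ and $\nu$ exceed a constant.

For $R<R_0$, the interior weights sum to at least $1/2$. Theorem 1(b) and Lemma 4 then give $\tilde{\mathcal L}_T(R_0)-\tilde{\mathcal L}_T(R)\ge c\nu n-Cn\log\nu>0$. ∎
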